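# When Does Refining POET Help? Exact Asymptotics for Nonconvex Factor-Based Covariance Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—POET estimates a low-rank plus sparse covariance matrix by principal component analysis (PCA) followed by thresholding. POETRY refines this estimate by alternating preconditioned gradient steps with hard thresholding. We ask whether the refinement moves the estimated loadings toward the truth. We give an exact answer when dimension and sample size grow proportionally and the factors have constant strength. First, we show that the refinement reverses the two steps of POET: up to a vanishing error, it performs PCA on the entries of the sample covariance matrix that thresholding discards. We then compute the limiting overlap between its iterates and the true loadings. If thresholding keeps a small enough fraction of the entries, the refinement strictly improves on POET for every nondegenerate noise spectrum. If it keeps a large enough fraction, the overlap tends to zero, although the initial estimate is correlated with the truth. For weakly correlated noise, both critical fractions are explicit.**

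***Index Terms*—Covariance matrix estimation, weak factors, low-rank plus sparse, hard thresholding, phase transition, free probability.**

## I. Introduction

Large covariance matrices in finance, economics and array processing are often described by a few common factors and sparsely correlated errors. This is the approximate factor model [2]. The covariance matrix is then $\Sigma_\star=B_\star B_\star^\top+\Psi_\star$, where $B_\star\in\mathbb R^{d\times r}$ and $\Psi_\star$ has $s$ nonzero entries.

The standard direct estimator is principal orthogonal complement thresholding (POET) [3]. Joint fits of the two components have been studied through convex relaxation [4], [5] and, for diagonal $\Psi_\star$, through iterated PCA [6]. Zou and Zhao [1] proposed POET with refining iteratively (POETRY). It starts from POET and fits both components by least squares, allowing $\tau$ nonzero entries in the sparse one. They compare the two estimators through upper bounds on their errors.

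Upper bounds cannot decide which estimator is more accurate. Moreover, when the sample size $n$ is comparable to $d$ and the factors have constant strength, these bounds do not vanish. Neither estimator is consistent there, so the comparison depends on constants. The budget $\tau$ may also matter: the experiments in [1] use between 4% and 65% of all entries. This raises two questions. *What do the refinement steps compute, and when is the result better than the starting point?*

In this paper, we answer both questions in that regime. We prove that the data-dependent thresholding can be replaced, uniformly in the iterate, by one fixed matrix. This gives the exact limiting squared overlap $\Omega_\infty$ between a true loading vector and the POETRY loading space. For weakly correlated noise it has the form
$$
\Omega_\infty=\omega(\alpha_1)\,(1-\delta/\delta_c)_+ ,
$$
whereas POET attains $\omega(\alpha_0)$. Here $\omega$ is an explicit nondecreasing function, and $\alpha_1>\alpha_0$ reflects the gain from removing $\Psi_\star$. The quantity $\delta$ measures the cost of thresholding and grows from $0$ to $\infty$ with $\tau/d^2$. To our knowledge, this is the first exact formula for the accuracy of an iterative low-rank plus sparse covariance estimator with unknown support.

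Section II describes the estimators and related work. Section III explains the mechanism, and Section IV states the results. Section V evaluates the formulas, and Section VI concludes. All proofs are in the Appendix.

*Notation.* The spectral, Frobenius, nuclear and entrywise maximum norms are $\|\cdot\|_2$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. We write $\circ$ for the entrywise product and $\overline{\rm tr}=d^{-1}{\rm tr}$. The variable $\xi$ is standard normal, and $h_j$ is the $j$-th orthonormal Hermite polynomial. Constants $C$ do not depend on $d$. We write $U\prec x$ if $\mathbb P(|U|>d^{\rho}x)\le d^{-D}$ for all $\rho,D>0$ and all large $d$. "With high probability" means with probability tending to one.

## II. Factor-Based Covariance Estimation

We observe $n$ independent copies of $B_\star f+\epsilon$, where $f\sim N(0,I_r)$ and $\epsilon\sim N(0,\Psi_\star)$ are independent. Let $S$ be the sample covariance matrix. The operator $H_\tau$ keeps the $\tau$ entries of largest modulus, with ties broken arbitrarily. The discarded part is
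$$
\mathcal R(A)=A-H_\tau(A).
$$

### A. Existing Estimators

*1) Direct Method:* The columns of the POET estimate $B_0$ are the top $r$ unit eigenvectors of $S$, scaled by the square roots of their eigenvalues.

*2) Nonconvex Method:* POETRY addresses the problem
$$
\underset{B,\ \|\Psi\|_0\le\tau}{\text{minimize}}\quad\tfrac12\|BB^\top+\Psi-S\|_{\rm F}^2. \tag{1}
$$
It sets $\Psi_t=H_\tau(S-B_tB_t^\top)$ and updates
$$
B_{t+1}=B_t+\eta\,\mathcal R(S-B_tB_t^\top)\,B_t(B_t^\top B_t)^{-1}. \tag{2}
$$
We analyze (2) as it stands, with no projection or sample splitting. No theorem of [1] is used.

### B. Comparison with Spiked Matrix Theory

The closest exact results fall into three groups.

(i) The phase transition and overlap of PCA are classical [7]–[10], and they describe $B_0$. Leeb and Romanov [11] showed that whitening by the noise covariance improves on PCA for generic loadings. POETRY instead subtracts an estimate of that covariance.

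(ii) Cheng and Singer [12] and Fan and Montanari [13] determined the spectrum of a fixed entrywise function of a white sample covariance matrix. Fixed entrywise transformations of spiked matrices are treated in [14], [15]. In (2), the threshold and the selected entries change with an iterate that depends on all the data.

(iii) Grant, Jagannath and Ko [16] obtained exact asymptotics for rank-one M-estimators. They require conditionally independent entries and a smooth loss. Here the entries are dependent and the score is discontinuous.

## III. The Refinement as a Spectral Method

Minimizing (1) over $\Psi$ leaves $L(B)=\frac12\|\mathcal R(S-BB^\top)\|_{\rm F}^2$, a least trimmed squares criterion [17]. Suppose that $\tau\approx\varepsilon d^2$. Most entries of $\sqrt nS$ are nearly standard normal, so $\mathcal R$ acts on them like
$$
f_u(z)=z\,1\{|z|\le u\}\quad\text{at }u=u_\varepsilon,\qquad\text{where }\mathbb P(|\xi|>u_\varepsilon)=\varepsilon.
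$$
Define
$$
\kappa=\mathbb E\big[\xi^21\{|\xi|\le u_\varepsilon\}\big],\qquad \delta=\kappa^{-1}-1. \tag{3}
$$
The function $f_{u_\varepsilon}$ is odd and $\mathbb E\,\xi f_{u_\varepsilon}(\xi)=\mathbb Ef_{u_\varepsilon}(\xi)^2=\kappa$. Hence
$$
\kappa^{-1}f_{u_\varepsilon}=h_1+\sum_{j\ge3}\beta_jh_j,\qquad\sum_{j\ge3}\beta_j^2=\delta. \tag{4}
$$
For $\varepsilon=0$, set $\kappa=1$ and $\delta=\beta_j=0$. The map $\varepsilon\mapsto\delta$ is an increasing bijection from $[0,1)$ to $[0,\infty)$.

A small shift $x$ changes the mean of $f_{u_\varepsilon}(\xi+x)$ by about $\kappa x$. For $\varepsilon>0$ we have $\kappa<1-\varepsilon$, because some entries cross the threshold. An analysis that freezes the support would therefore give the wrong constant. The calculation suggests that (2) behaves like
$$
B_{t+1}=(1-\eta\kappa)B_t+\eta\kappa\,MB_t(B_t^\top B_t)^{-1},\qquad M=\kappa^{-1}\mathcal R(S). \tag{5}
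$$
This is an iteration for the leading eigenvectors of $M$. The next section makes the approximation rigorous.

## IV. Main Theory

### A. Preliminaries

**Assumption 1.** *The rank $r$ is fixed and $d/n\to\gamma\in(0,\infty)$. The budget satisfies $\tau\ge2s$ and $|\tau/d^2-\varepsilon|\le d^{-c_0}$, for constants $\varepsilon\in[0,1)$ and $c_0>0$.*

**Assumption 2.** *The columns of $B_\star$ are $\sqrt{\lambda_a}\,v_a$, with fixed $\lambda_1>\dots>\lambda_r>0$. The entries of the vectors $\sqrt d\,v_a$ are i.i.d. from a fixed centered sub-Gaussian law of variance one, independently of the factors and errors.*

**Assumption 3.** *The matrix $\Psi_\star$ has unit diagonal, $\Psi_\star\succeq\mu_0I$ with $\mu_0>0$, and $\|\Psi_\star\|_2\to\mu$. The variables split into groups of size $d^{o(1)}$, each correlated with a bounded number of other groups. The normalized trace of every matrix product of Hadamard powers of $\Psi_\star$ converges, and $\mu$ is the right endpoint of the limiting spectral law of $\Psi_\star$.*

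The group condition covers block diagonal, banded and bounded-degree noise covariances. The traces always converge along a subsequence. The choice $\tau=2s$ corresponds to $\varepsilon=0$.

We describe the limit using free probability [18].

**Definition 4.** Work in a von Neumann algebra with a faithful normal tracial state $\varphi$. Let $(\psi_j)$ have the limiting joint law of $(\Psi_\star^{\circ j})$, and put $\psi=\psi_1$. Let $\mathsf w_0$ be Marchenko–Pastur with mean $1$ and variance $\gamma$, and let the $\mathsf s_j$ be standard semicircular. Take $\{\psi_j\},\mathsf w_0,\mathsf s_3,\mathsf s_4,\dots$ free, and set
$$
\mathsf w=\psi^{1/2}\mathsf w_0\psi^{1/2},\qquad
\mathsf n=\sqrt\gamma\sum_{j\ge3}\beta_j\psi_j^{1/2}\mathsf s_j\psi_j^{1/2},\qquad
\mathsf k=\mathsf w-\psi+\mathsf n.
$$
For a strength $\lambda$ and $z>z_+:=\max{\rm spec}\,\mathsf k$, define
$$
G(z)=(z-\mathsf k)^{-1},\qquad g(z)=\varphi(G(z)),\qquad F(z)=\varphi\big((\lambda+\gamma\psi)G(z)\big). \tag{6}
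$$
Values at $z_+$ are right limits.

The Schur product theorem gives $\mu_0\le\psi_j\le\mu$, and $\varphi(\psi_j)=1$. The covariance map $\mathsf b\mapsto\gamma\sum_j\beta_j^2\varphi(\psi_j\mathsf b)\psi_j$ of $\mathsf n$ thus has norm at most $\gamma\delta\mu$. Summing over noncrossing pairings gives $\varphi(\mathsf n^{2p})\le(4\gamma\delta\mu)^p$, so
$$
\|\mathsf n\|\le2\sqrt{\gamma\delta\mu}. \tag{7}
$$
The same bound, applied to tails, shows that the series converges in norm.

**Definition 5.** For $\alpha>\mu$, put $Q=(\alpha-\psi)^{-1}$ and
$$
m=\varphi(Q),\qquad \ell=\frac{\varphi(\psi Q)}{m},\qquad A_j=\frac{\varphi(\psi^jQ^2)}{m^2}\quad(j=0,1,2).
$$
Where $\lambda^2>\gamma A_2$, put
$$
\chi=\frac{\gamma A_1}{\lambda^2-\gamma A_2},\qquad \omega(\alpha)=\frac1{A_0+(A_1+\lambda)\chi}. \tag{8}
$$
The strength $\lambda$ is *visible* if some $\alpha_0>\mu$ satisfies $\lambda m(\alpha_0)=1$ and $\lambda^2>\gamma A_2(\alpha_0)$. In that case, set $z_0=\alpha_0(1+\gamma\ell(\alpha_0)/\lambda)$.

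Visibility is the usual condition for a factor to produce an outlying sample eigenvalue, and $z_0>\mu$ is the location of that eigenvalue.

### B. Theoretical Analysis

Let $\mathcal B(\rho,C)$ consist of all $B=B'+B''\in\mathbb R^{d\times r}$ with
$$
\|B'\|_{\rm F}\le C,\qquad\|B'\|_\infty\le d^{-1/3},\qquad\|B''\|_{\rm F}\le d^{-\rho}.
$$
This is much weaker than the spikiness condition of [1], [4], which asks for entries of order $d^{-1/2}$.

**Theorem 6.** *Suppose Assumptions 1–3 hold. For all $\rho,C>0$ there is $\rho'>0$ such that, with high probability,*
$$
\sup_{B\in\mathcal B(\rho,C)}\big\|\mathcal R(S-BB^\top)-\mathcal R(S)+\kappa BB^\top\big\|_2\le d^{-\rho'}.
$$

Integrating along the segment from $0$ to $BB^\top$ gives, uniformly on $\mathcal B(\rho,C)$,
$$
L(B)-L(0)=\tfrac\kappa2\big(\|M-BB^\top\|_{\rm F}^2-\|M\|_{\rm F}^2\big)+o(1).
$$
On this set, (1) therefore amounts to thresholding first and then applying PCA to the discarded entries.

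Let $P_t$ be the orthogonal projector onto the column space of $B_t$.

**Theorem 7.** *Suppose Assumptions 1–3 hold. Suppose every $\lambda_a$ is visible and, for each of them,*
$$
0<\eta\le\min\Big\{\frac13,\ \frac{z_0-\mu}{4\mu\sqrt\gamma}\Big\}. \tag{9}
$$
*Fix $a$ and put $\lambda=\lambda_a$. For every fixed $t$, $\|P_tv_a\|^2$ converges in probability to a constant $\Omega_t$. We have $\Omega_0=\omega(\alpha_0)$ and*
$$
\Omega_\infty:=\lim_{t\to\infty}\Omega_t=
\begin{cases}
\lambda g(z_*)^2/|F'(z_*)|,&\text{if }F(z_*)=1\text{ for some }z_*\ge z_+,\\
0,&\text{otherwise,}
\end{cases} \tag{10}
$$
*with the convention $1/\infty=0$.*

### C. Comparison with POET

**Theorem 8.** *Under the conditions of Theorem 7, the equation*
$$
\lambda m(\alpha)\Big(1+\frac{\lambda}{\gamma\ell(\alpha)}\Big)=1 \tag{11}
$$
*has a unique solution $\alpha_1>\alpha_0$. Let*
$$
\delta_c=\frac{(\lambda+\gamma\ell)^2}{\gamma(A_0+A_1\chi)},\quad\text{evaluated at }\alpha_1.
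$$

*(i) We have $\omega(\alpha_1)\ge\omega(\alpha_0)$, with equality if and only if $\psi=1$.*

*(ii) If $\varepsilon=0$, or if $\max_{i\ne k}|(\Psi_\star)_{ik}|\to0$, then*
$$
\Omega_\infty=\omega(\alpha_1)\,(1-\delta/\delta_c)_+. \tag{12}
$$

*(iii) If $\psi\ne1$, then $\Omega_\infty>\Omega_0$ for all sufficiently small $\varepsilon$. For every $\psi$, we have $\Omega_\infty=0$ whenever $\delta>4\mu(\lambda+\gamma\mu)^2/(\gamma\mu_0^4)$.*

When the individual correlations tend to zero, (12) gives the whole phase diagram. The refinement helps exactly when
$$
\delta<\delta_c\big(1-\omega(\alpha_0)/\omega(\alpha_1)\big),
$$
and it loses the factor exactly when $\delta\ge\delta_c$. Part (iii) shows that both extremes also occur under strong correlations.

### D. White Noise

**Corollary 9.** *Suppose Assumptions 1 and 2 hold, $\Psi_\star=I$, $\lambda_r>\sqrt\gamma$ and $0<\eta\le1/3$. Then*
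$$
\Omega_0=\frac{\lambda}{\lambda+\gamma}\Big(1-\frac\gamma{\lambda^2}\Big),\qquad
\Omega_\infty=\frac{\lambda}{\lambda+\gamma}\Big(1-\frac\gamma{\lambda^2}-\frac{\gamma\delta}{(\lambda+\gamma)^2}\Big)_+ .
$$

For white noise, every $\varepsilon>0$ thus makes the refinement strictly worse than POET. The range of step sizes includes the value $1/4$ used in [1].

The rule $\tau=2s$ does not prevent this loss. Setting about $\varepsilon d^2/2$ off-diagonal entries of $\Psi_\star$ equal to $d^{-2}$ raises $s$ to $\tau/2$. It changes the law of the sample by $O(n/d^2)$ in Kullback–Leibler divergence, so the conclusion of Corollary 9 is unchanged.

## V. Numerical Illustration

Table I evaluates (12) at $\gamma=1$ and $\lambda=2$. The entries come from the formulas, and no simulation is involved. In the correlated example, the eigenvalues of $\Psi_\star$ are $1/2$ and $3/2$ in equal proportion. One realization has diagonal blocks $I+J/(2\sqrt q)$, where $J$ is a symmetric conference matrix of slowly growing order $q+1$. The four positive budgets are the candidates in the macroeconomic study of [1].

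**TABLE I. Limiting squared overlap**

| Estimator | $\kappa$ | White noise | Correlated noise |
|---|---|---|---|
| POET | – | 0.50 | 0.34 |
| POETRY, $\varepsilon=0$ | 1 | 0.50 | 0.43 |
| POETRY, $\varepsilon=0.05$ | 0.721 | 0.47 | 0.40 |
| POETRY, $\varepsilon=0.25$ | 0.276 | 0.31 | 0.25 |
| POETRY, $\varepsilon=0.45$ | 0.097 | 0 | 0 |
| POETRY, $\varepsilon=0.65$ | 0.023 | 0 | 0 |

In the correlated example, the refinement stops helping at $\varepsilon\approx0.16$ and loses the factor at $\varepsilon\approx0.39$. The optimal value of (1) is nonincreasing in $\tau$, so selecting $\tau$ by the objective value favors the budgets with the worst overlap.

## VI. Conclusions

We have shown that iterating POET exchanges the order of its two steps, and we have computed the exact effect on the estimated loadings. Removing the noise covariance is a gain, while trimming a positive fraction of the entries is a loss that can erase a factor.

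The results concern Gaussian data, isotropic loadings and visible factors, with $d\to\infty$ taken before $t\to\infty$. They do not cover noise with a positive fraction of nonnegligible correlations, as in the synthetic design of [1]. That case remains open.

## Appendix

Write $\Psi=\Psi_\star$, and let $\Phi\in\mathbb R^{n\times r}$ collect the factors. Rotate $\mathbb R^n$ so that the columns of $\Phi$ span the first $r$ coordinates. This gives
$$
S=W+YY^\top,\qquad W=\frac{XX^\top}n,\qquad Y=B_\star\Big(\frac{\Phi^\top\Phi}n\Big)^{1/2}+\sqrt{\frac dn}\,\Psi^{1/2}V'. \tag{13}
$$
Here $X$ has $n-r$ independent $N(0,\Psi)$ columns, $V'$ has i.i.d. $N(0,1/d)$ entries, and $X,V',\Phi,B_\star$ are independent.

Call $(i,k)$ *far* if the groups of $i$ and $k$ are distinct and uncorrelated, and *near* otherwise. Each index lies in $d^{o(1)}$ near pairs. Put $Z=\sqrt nW$. For a function $f$, let $f[Z]$ have entries $f(Z_{ik})/\sqrt n$ on far pairs and $0$ on near pairs. Set
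$$
K=\kappa^{-1}f_{u_\varepsilon}[Z],\qquad\text{with }u_0:=\log d.
$$
By standard Gaussian bounds, the event
$$
\mathcal E=\big\{\|W\|_2\le C,\ \ \|W-\Psi\|_\infty\le(\log d)/(4\sqrt n)\big\}
$$
fails with probability $O(d^{-D})$ for every $D$. Call $\sigma>0$ *admissible* if $|\sigma^2-1|\le(\log d)/\sqrt n$.

### A. Auxiliary Lemmata

**Lemma 10** (Known results)**.**

*(i) [19, Thm. 1] If $(\xi_i)$ is centered Gaussian with covariance $T\preceq p\,{\rm diag}(T)$, then $\mathbb E\prod_if_i(\xi_i)\le\prod_i(\mathbb Ef_i(\xi_i)^p)^{1/p}$ for measurable $f_i\ge0$.*

*(ii) [20] $\|W\|_2\to\|\mathsf w\|$ in probability.*

*(iii) [21], [22] Let $\mathsf t$ be positive, invertible and free from $\mathsf w_0$. Suppose $x>\|\mathsf t\|$ and $\gamma\varphi(\mathsf t^2(x-\mathsf t)^{-2})<1$. Then $z=x+\gamma x\varphi(\mathsf t(x-\mathsf t)^{-1})$ exceeds $\|\mathsf t^{1/2}\mathsf w_0\mathsf t^{1/2}\|$, and for continuous $f$,*
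$$
\varphi\big(f(\mathsf t)(z-\mathsf t^{1/2}\mathsf w_0\mathsf t^{1/2})^{-1}\big)=\frac xz\,\varphi\big(f(\mathsf t)(x-\mathsf t)^{-1}\big).
$$

*(iv) [23], [24] Let $\mathsf a$ be self-adjoint, and let $\mathsf s$ be semicircular of variance $\sigma^2$ and free from $\{\mathsf a,\mathsf b\}$. Put $J(x)=x+\sigma^2\varphi((x-\mathsf a)^{-1})$ and $x_c=\inf\{x>\max{\rm spec}\,\mathsf a:J'(x)>0\}$. Then $J$ maps $(x_c,\infty)$ onto $(\max{\rm spec}(\mathsf a+\mathsf s),\infty)$, and for $x>x_c$,*
$$
\varphi\big(\mathsf b(J(x)-\mathsf a-\mathsf s)^{-1}\big)=\varphi\big(\mathsf b(x-\mathsf a)^{-1}\big).
$$

The next lemma says that the far entries of $Z$ concentrate as if they were independent. Its averaging step follows Janson [25].

**Lemma 11.** *Let $|f_{ik}|\le A$. Suppose $|\mathbb Ef_{ik}(\sigma\xi)|\le\nu_{ik}$ and $\mathbb Ef_{ik}(\sigma\xi)^2\le V$ for all admissible $\sigma$. For a set $\mathcal F$ of far pairs and $x>0$,*
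$$
\Big|\sum_{\mathcal F}f_{ik}(Z_{ik})\Big|\le C\Big(\sum_{\mathcal F}\nu_{ik}+\sqrt{V|\mathcal F|x}+Ax\Big) \tag{14}
$$
*on $\mathcal E$, outside an event of probability $2e^{-x}$. If $f_{ik}=f$ and $\nu_{ik}=\nu$, then $\|f[Z]\|_2\le C(A+\nu\sqrt d)$ on $\mathcal E$, outside an event of probability $e^{-d}$.*

*Proof:* Label each group 1 or 2 independently and uniformly. Let $I$ be the union of the groups labeled 1. Let $J$ be the union of the groups that are labeled 2 and are correlated only with groups labeled 2. Every pair in $I\times J$ is far. For every far pair, $q_{ik}=\mathbb P(i\in I,k\in J)\ge1/C$.

The rows of $X$ in $I$ are independent of those in $J$. Given the former, $(Z_{ik})_{I\times J}$ is centered Gaussian with covariance $W_{II}\otimes\Psi_{JJ}$. The event $\mathcal E$ is contained in an event, determined by the rows in $I$, on which this covariance has bounded norm and admissible standard deviations. On that event Lemma 10(i) applies with a constant $p$.

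For bounded functions $\phi_{ik}$ indexed by far pairs, write $\sum\phi_{ik}=\mathbb E_{I,J}\sum_{I\times J}\phi_{ik}/q_{ik}$. Jensen's inequality and Lemma 10(i) give
$$
\log\mathbb E\Big[1_{\mathcal E}\exp\sum\phi_{ik}(Z_{ik})\Big]\le\sum\ \sup_{\sigma,\ 0\le\vartheta\le C}\log\mathbb Ee^{\vartheta\phi_{ik}(\sigma\xi)}.
$$
Take $\phi_{ik}=\pm\beta f_{ik}$ on $\mathcal F$, with $0<\beta\le1/(CA)$. The right side is at most $C\beta\sum\nu_{ik}+C\beta^2V|\mathcal F|$, and Markov's inequality gives (14).

For the norm, take $\phi_{ik}=\beta a_ib_kf$ with unit vectors $a,b$. Hoeffding's lemma bounds the right side by $C\beta\nu d+C\beta^2A^2$. Choose $\beta=\sqrt d/A$ and take a union bound over $1/4$-nets for $a$ and $b$. ∎

Applying the lemma to $f_{u_\varepsilon}$, and to $h_j$ truncated to $[-\log d,\log d]$, yields
$$
\|K\|_2\le C\ \text{ with high probability},\qquad\|h_j[Z]\|_2\prec1\quad(j\ge1). \tag{15}
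$$
For $\varepsilon=0$, the first bound follows instead from $K=h_1[Z]$ on $\mathcal E$ and $\|h_1[Z]-(W-\Psi)\|_2\prec d^{-1/2}$.

We also need the Hermite decomposition of [12], [13] in the following form.

**Lemma 12.** *The normalized trace of every word in $W,K,\Psi^{1/2}$ converges in probability to the trace of the same word in $\mathsf w,\mathsf k,\psi^{1/2}$.*

*Proof:* Put $R_j=h_j[Z]$ for $j\ge3$. Let $P$ be a word in $W$, the $R_j$, $\Psi^{1/2}$ and the $\Psi^{\circ j}$. We claim that
$$
\mathbb E\,\overline{\rm tr}(R_jP)=\gamma\sum_{P=P_1R_jP_2}\mathbb E\big[\overline{\rm tr}(P_1\Psi^{\circ j})\,\overline{\rm tr}(P_2\Psi^{\circ j})\big]+o(1). \tag{16}
$$
All entries involved are polynomials of bounded degree in $X$, so the $\prec$ bounds below also hold in every $L^p$.

Let $\mathcal L$ be the Ornstein–Uhlenbeck generator for the law of $X$. Put $\Gamma(\phi,\phi')=\sum_{ik}\Psi_{ik}\nabla_i\phi\cdot\nabla_k\phi'$, where $\nabla_i$ is the gradient in row $i$. Then $-\mathbb E[\phi'\mathcal L\phi]=\mathbb E\Gamma(\phi,\phi')$, and
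$$
\Gamma(Z_{ik},Z_{pq})=\Psi_{iq}W_{kp}+\Psi_{kp}W_{iq}+\Psi_{ip}W_{kq}+\Psi_{kq}W_{ip}. \tag{17}
$$
For far pairs $\mathcal LZ_{ik}=-2Z_{ik}$, so
$$
\mathcal Lh_j(Z_{ik})=-2jh_j(Z_{ik})+(W_{ii}+W_{kk}-2)h_j''(Z_{ik}).
$$
By (15), $\|2jR_j+\mathcal LR_j\|_2\prec d^{-1/2}$. Integration by parts therefore expresses $2j\,\mathbb E\,\overline{\rm tr}(R_jP)$, up to $o(1)$, as a sum over the random letters of $P$. If $P_1$ and $P_2$ are the words before and after a letter, its contribution is the expectation of
$$
\frac1d\sum_{i,k,p,q}U_{ik}(P_1)_{kp}V_{pq}(P_2)_{qi}\,\Gamma(Z_{ik},Z_{pq}).
$$
Here $U=h_j'[Z]$. For the letter $R_l$ we have $V=h_l'[Z]$, and for the letter $W$ we have $V=\mathbf 1\mathbf 1^\top/\sqrt n$.

For fixed $i$, the third term of (17) gives ${\rm tr}(D_1P_1D_2VD_3W)$. The diagonal matrices $D_1,D_2,D_3$ carry row $i$ of $U$, row $i$ of $\Psi$ and column $i$ of $P_2$. We have $\|D_1\|_2\prec d^{-1/2}$, and $\|D_2VD_3\|_*\prec1$ for both choices of $V$. This term is therefore negligible, and the fourth is symmetric.

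The first term of (17) gives $\overline{\rm tr}[U(P_1\circ W)V(P_2\circ\Psi)]$. The second gives the same expression with $W$ and $\Psi$ exchanged in the Hadamard products. For the letter $W$ both are $\prec d^{-1/2}$, because these Hadamard products have row and column sums $\prec1$.

For the letter $R_l$, replacing $\circ\,W$ by $\circ\,\Psi$ costs $\prec d^{-1/2}$, since $\|P_1\circ(W-\Psi)\|_{\rm F}\prec1$ and $\|P_2\circ\Psi\|_{\rm F}\prec\sqrt d$. The two terms then sum to
$$
\frac2{dn}\sum T_{(i,q),(k,p)}(P_1\circ\Psi)_{kp}(P_2\circ\Psi)_{qi}, \tag{18}
$$
where $T_{(i,q),(k,p)}=nU_{ik}V_{pq}$ is a matrix indexed by near pairs. Let $\bar T$ have entries $1\{j=l\}\,j(\Psi_{iq}\Psi_{kp})^{j-1}$.

Expand $\mathbb E\,{\rm tr}[((T-\bar T)(T-\bar T)^\top)^2]$. Each term is $O(1)$ and involves two row pairs and two column pairs. In all but $d^{3+o(1)}$ terms, these four pairs are mutually far. In such a term, condition on the rows of $X$ belonging to the column pairs. The entries of $Z$ that occur are then jointly Gaussian, with covariances taken from $\Psi\otimes W$. The conditional expectation is a fixed polynomial in these covariances. It vanishes at $W=\Psi$, where the four factors are independent and centered. Each such term is thus $O(d^{-1/2})$, and
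$$
\mathbb E\|T-\bar T\|_2^4\le d^{7/2+o(1)}.
$$
Replacing $T$ by $\bar T$ in (18) costs $d^{-1/8+o(1)}$ in expectation. This proves (16).

The gradient of $\overline{\rm tr}P$ in $Z$ is a sum of matrices $d^{-1}V\circ(P_2P_1)^\top$, each of Frobenius norm $\prec d^{-1}$. By (17) and the Gaussian Poincaré inequality, ${\rm Var}(\overline{\rm tr}P)\to0$. Words without any $R_j$ converge by the asymptotic freeness of Wishart and deterministic matrices [18]. Equation (16) is the moment recursion of $\sqrt\gamma\,\psi_j^{1/2}\mathsf s_j\psi_j^{1/2}$. Induction on the number of letters $R_j$ now gives the convergence of all words $P$.

Finally, let $K_N=h_1[Z]+\sum_{3\le j\le N}\beta_jR_j$. The far entries of $Z$ share one law, which converges to $N(0,1)$ with all moments. By (4), $\mathbb E\,\overline{\rm tr}(K-K_N)^2\to\gamma\sum_{j>N}\beta_j^2$. Replace the letters $K$ by $K_N$ one at a time, using Hölder's inequality, (15) and (7). Then let $N\to\infty$. ∎

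### B. Propositions

For $\theta\in\{0,1\}$, define $g_\theta$ and $F_\theta$ as in (6), with $\mathsf w-\theta\psi$ in place of $\mathsf k$.

**Proposition 13.** *Suppose $\alpha>\mu$ satisfies $\lambda m(1+\theta\lambda/(\gamma\ell))=1$ and $\lambda^2>\gamma A_2$. Put $c=1+\gamma\ell/\lambda$ and $z_\theta=\alpha(c-\theta)$. Then $z_\theta>\max{\rm spec}(\mathsf w-\theta\psi)$, and at $z_\theta$,*
$$
F_\theta=1,\qquad g_\theta=\frac1{\lambda c},\qquad -g_\theta'=\frac{A_0+A_1\chi}{(\lambda c)^2},\qquad\frac{\lambda g_\theta^2}{|F_\theta'|}=\omega(\alpha).
$$

*Proof:* The equation for $\alpha$ says that $c-\theta=\lambda mc$. Let $(z,c)$ now vary, put $\tilde G=(z-(c-\theta)\psi)^{-1}$, and consider
$$
1-1/c=\gamma\varphi(\psi\tilde G). \tag{19}
$$
At the given point $\tilde G=Q/(\lambda mc)$. So (19) holds there, and $\varphi(\psi^j\tilde G^2)=A_j/(\lambda c)^2$. Since $\lambda^2>\gamma A_2$, the implicit function theorem gives a local solution $c(z)$, with $c'(z_\theta)=-\chi$.

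Apply Lemma 10(iii) with $\mathsf t=\psi(z+\theta\psi)^{-1}$ and $x=1/c$. Then $x>\|\mathsf t\|$ and $\mathsf t(x-\mathsf t)^{-1}=c\psi\tilde G$, so the hypothesis holds near $z_\theta$. By (19), the spectral parameter in that lemma equals $1$. Conjugating by $(z+\theta\psi)^{1/2}$ shows that $z-\mathsf w+\theta\psi$ is positive and invertible, and that
$$
g_\theta(z)=\varphi(\tilde G),\qquad F_\theta(z)=\lambda g_\theta(z)+1-1/c(z).
$$
At $z_\theta$, this gives $-g_\theta'=\varphi((1+\chi\psi)\tilde G^2)$ and $-F_\theta'=-\lambda g_\theta'+\chi/c^2$. Substitution finishes the proof. ∎

Let the algebra act by left multiplication on $\mathcal H=L^2(\varphi)\oplus L^2(\varphi)$. For a visible $\lambda$, put
$$
v=(1,0),\qquad y=(\sqrt\lambda,\sqrt\gamma\,\psi^{1/2}),\qquad\mathsf m=\mathsf k+yy^*,\qquad G_0=(z_0-\mathsf w)^{-1}.
$$
Define
$$
b_0=\sqrt{z_0}\,\frac{G_0y}{\|G_0y\|},\qquad b_{t+1}=(1-\eta\kappa)b_t+\eta\kappa\frac{\mathsf mb_t}{\|b_t\|^2}. \tag{20}
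$$

**Proposition 14.** *Under (9), $\|b_t\|$ stays bounded away from $0$ and $\infty$. The ratio $|\langle v,b_t\rangle|^2/\|b_t\|^2$ equals $\omega(\alpha_0)$ at $t=0$ and converges to the right side of (10).*

*Proof:* We have $\langle y,Gy\rangle=F$, $\langle v,Gy\rangle=\sqrt\lambda\,g$ and $\|Gy\|^2=|F'|$. The same identities for $G_0$, together with Proposition 13, give the value at $t=0$. They also give $(\mathsf w+yy^*)b_0=z_0b_0$.

*Step 1: the top of the spectrum.* Let $z_*=\max{\rm spec}\,\mathsf m$. For $z>z_+$, we have $z>z_*$ exactly when $F(z)<1$. So $z_*$ is the root of $F=1$ if there is one, and $z_*=z_+$ otherwise.

The operator $z_*-\mathsf k$ is injective, since an atom of $\mathsf k$ at $z_*$ would force $F(z_*)=\infty$. An eigenvector $b_*$ of $\mathsf m$ at $z_*$ satisfies $(z_*-\mathsf k)b_*=\langle y,b_*\rangle y$. Hence one exists exactly when $F(z_*)=1$ and $|F'(z_*)|<\infty$. It is then unique up to scale and equals $\lim_{z\downarrow z_*}G(z)y$.

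*Step 2: a positivity property.* For $z>z_*$ and $G=G(z)$, we claim that
$$
\varphi(\psi G_0G)=\varphi(\mathsf wG_0G)\,\big(1-\gamma\varphi(\psi G_0)\big)\big(1-\gamma\varphi(\psi G)\big). \tag{21}
$$
By analytic continuation, it suffices to prove this with both spectral parameters large. By (7), we may also assume that $\mathsf n$ is a finite sum.

Realize the $\mathsf s_j$ by Gaussian orthogonal ensembles independent of $W=\sum_lx_lx_l^\top$, where $x_l\sim N(0,\Psi/n)$. Let a superscript $(l)$ denote removal of $x_lx_l^\top$. For the matrix resolvents, the Sherman–Morrison formula gives
$$
x_l^\top G_0Gx_l=\frac{x_l^\top G_0^{(l)}G^{(l)}x_l}{(1-x_l^\top G_0^{(l)}x_l)(1-x_l^\top G^{(l)}x_l)}.
$$
The three quadratic forms on the right converge, uniformly in $l$, to $\gamma\varphi(\psi G_0G)$, $\gamma\varphi(\psi G_0)$ and $\gamma\varphi(\psi G)$. Summing over $l$ and dividing by $d$ proves (21).

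The right side of (21) is nonnegative, because $\mathsf wG_0\ge0$, $G\ge0$, $F_0(z_0)=1$ and $F(z)<1$. Therefore
$$
\langle G_0y,G(z)y\rangle\ge\lambda\varphi(G_0G)\ge\lambda g(z)/z_0>0\qquad(z>z_*). \tag{22}
$$

*Step 3: the initialization reaches the top.* Let $\nu$ be the spectral measure of $\mathsf m$ at $G_0y$. If $b_*$ exists, letting $z\downarrow z_*$ in (22) shows that $\nu$ has an atom at $z_*$.

Otherwise $z_*=z_+$, and we show that $z_+\in{\rm supp}\,\nu$. Suppose not. Then $w(z)=(z-\mathsf m)^{-1}G_0y$ and $\phi(z)=\langle y,w(z)\rangle$ extend analytically to a disc around $z_+$, and
$$
(z-\mathsf k)w(z)=(G_0+\phi(z))y.
$$
For real $z>z_+$, this gives $\phi=\langle y,GG_0y\rangle/(1-F)$, which is positive by (22). Thus $\phi(z_+)\ge0$, and $G_0+\phi(z)$ is invertible on a smaller disc. Taking first components, we obtain for nonreal $z$ in that disc
$$
\varphi\big((z-\mathsf k)^{-1}\big)=\lambda^{-1/2}\varphi\big(w_1(z)(G_0+\phi(z))^{-1}\big).
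$$
The right side is analytic on the whole disc. By Stieltjes inversion, the law of $\mathsf k$ has no mass near $z_+$. This contradicts the faithfulness of $\varphi$.

*Step 4: convergence.* We have $b_{t+1}\propto(\mathsf m+\sigma_t)b_t$, with $\sigma_t=(1-\eta\kappa)\|b_t\|^2/(\eta\kappa)$. Put $\varrho=z_0-\mu$. We show by induction that
$$
\|b_t\|^2\ge\varrho,\qquad\langle b_t,\mathsf mb_t\rangle\ge\varrho\|b_t\|^2. \tag{23}
$$
This holds at $t=0$, because $\langle b_0,\mathsf nb_0\rangle=0$ by freeness and $\psi\le\mu$.

Assume (23) at time $t$. From $\mathsf w_0-1\ge-2\sqrt\gamma$ and (7), we get $\mathsf m\ge-2\mu\sqrt\gamma(1+\sqrt\delta)$. Also $\kappa(1+\sqrt\delta)=\kappa+\sqrt{\kappa(1-\kappa)}<4/3$. Condition (9) gives
$$
\sigma_t\ge\frac{2\varrho}{3\eta\kappa}\ge\frac{8\mu\sqrt\gamma}{3\kappa}>2\mu\sqrt\gamma(1+\sqrt\delta).
$$
So $x+\sigma_t$ is positive and increasing on ${\rm spec}\,\mathsf m$. By Chebyshev's association inequality, the Rayleigh quotient does not decrease. Projecting $b_{t+1}$ on $b_t$ and using the weighted AM–GM inequality with $\eta\kappa\le1/2$,
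$$
\|b_{t+1}\|\ge(1-\eta\kappa)\|b_t\|+\eta\kappa\varrho/\|b_t\|\ge\sqrt\varrho.
$$
This closes the induction. Moreover, $\|b_{t+1}\|\le(1-\eta\kappa)\|b_t\|+\eta\kappa\|\mathsf m\|/\sqrt\varrho$, so $\|b_t\|$ and $\sigma_t$ are bounded.

It follows that $\prod_{i<t}(x+\sigma_i)/(x'+\sigma_i)\to0$ whenever $\min{\rm spec}\,\mathsf m\le x<x'$. If $b_*$ exists, Step 3 and dominated convergence give $b_t/\|b_t\|\to b_*/\|b_*\|$, which yields (10). Otherwise, Step 3 shows that the spectral measure of $b_t/\|b_t\|$ concentrates at $z_*$. Since $z_*$ is then not an eigenvalue, $b_t/\|b_t\|$ tends weakly to zero. ∎

### C. Proof of Theorem 6

*Proof:* Work on $\mathcal E$ and on the high-probability event $\|Y\|_{\rm F}\le C$, $\|Y\|_\infty\le d^{-1/3}$. Put $\Delta=YY^\top-BB^\top$. We prove that, uniformly on $\mathcal B(\rho,C)$,
$$
\|\mathcal R(W+\Delta)-\kappa(K+\Delta)\|_2\le\tfrac12d^{-\rho'}. \tag{24}
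$$
Subtracting the case $B=0$ then gives the theorem.

Let $\zeta=d^{-\min\{\rho,c_0,1/6\}/2}$ and $x=\sqrt n\Delta$. Then $x$ is the sum of a matrix with entries at most $C\zeta^2$ and a matrix with Frobenius norm at most $C\sqrt n\zeta^2$. Call $(i,k)$ *exceptional* if $|x_{ik}|>\zeta$. The exceptional entries satisfy $\sum x_{ik}^2\le Cn\zeta^4$, so there are at most $Cn\zeta^2$ of them.

*Step 1: the threshold.* Let $u$ be the $\tau$-th largest modulus in $Z+x$. At most $s+o(d)$ entries exceed $\log d$ in modulus. Since $\tau\ge2s$ and $s\ge d$, we have $u\le\log d$.

Put $\pi(z)=\mathbb P(|\xi|>z)$. Applying (14) to centered indicators on a grid shows that, with high probability, the fraction of entries with $|Z_{ik}|>z$ is within $\zeta$ of $\pi(z)$ for every $z$. Nonexceptional entries are shifted by at most $\zeta$. Hence $u$ and $u_\varepsilon$ both lie in the deterministic interval
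$$
\mathcal U=\{z\in[0,\log d]:|\pi(z)-\varepsilon|\le C\zeta\}.
$$
Let $\mathcal J$ be its closed $\zeta$-neighborhood. Then $\mathbb P(\sigma|\xi|\in\mathcal J)\le C\zeta$ for admissible $\sigma$.

*Step 2: reduction to small shifts.* Let $\bar x_{ik}$ be $x_{ik}$ clipped to $[-\zeta,\zeta]$, and define
$$
e_{u,x}(z)=f_u(z+x)-f_{u_\varepsilon}(z)-\kappa x.
$$
Let $E$ have entries $e_{u,\bar x_{ik}}(Z_{ik})/\sqrt n$ on far pairs and $0$ elsewhere. Ties at nonexceptional entries are resolved as in $H_\tau$.

The matrix in (24) differs from $E$ only on exceptional or near pairs. Exceptional far pairs contribute at most $C\zeta\log d$ in Frobenius norm. Near pairs contribute $d^{o(1)}$ entries per row and column, each at most $C\zeta^2$. It remains to bound $\|E\|_2$.

For $u\in\mathcal U$, $|x|\le\zeta$ and admissible $\sigma$,
$$
|e_{u,x}(z)|\le\zeta+2\log d\cdot1\{|z|\in\mathcal J\},\qquad|\mathbb Ee_{u,x}(\sigma\xi)|\le C\zeta|x|\log^2d. \tag{25}
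$$
The first bound is immediate. For the second, the function $x\mapsto\mathbb Ef_u(\sigma\xi+x)$ vanishes at $0$. Its derivative there is $\mathbb E[\xi^21\{\sigma|\xi|\le u\}]=\kappa+O(\zeta\log^2d)$, and its second derivative is $O(\log d)$.

By (14), with high probability each row and column of $Z$ has at most $C\zeta d$ far entries with modulus in $\mathcal J$. Hence, for all $B$, every row and column of $E$ has norm at most $C\sqrt\zeta\log d$.

*Step 3: sums over rectangles.* Fix index sets $I,J$ and put $N=|I|+|J|$. The block $E_{IJ}$ depends on $Y$ and $B$ only through $u$, the ties, and the rows of $Y$ and $B$ in $I\cup J$. Round $u$ (within $\mathcal U$) and these rows to a grid of mesh $d^{-10}$, obtaining $u'$ and $\bar x'$. For given $N$, there are at most $\exp(CN\log d)$ choices of $I$, $J$ and the grid point. Under any tie-breaking, rounding changes $\sqrt nE_{ik}$ by at most
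$$
2d^{-5}+2\log d\cdot1\big\{\big||Z_{ik}+\bar x'_{ik}|-u'\big|\le d^{-5}\big\}.
$$
Apply (14), with deviation parameter $C'N\log d$, to these error bounds and to the functions $e_{u',\bar x'_{ik}}$. Use (25) and $\sum_{I\times J}|\bar x'_{ik}|\le C\sqrt{n|I||J|}$. A union bound gives, with high probability and for all $B,I,J$,
$$
\frac{|\mathbf 1_I^\top E\mathbf 1_J|}{\sqrt{|I||J|}}\le C\log^2d\,\big(\sqrt\zeta+N_0^{-1/2}\big),\qquad N_0=\min\{|I|,|J|\}.
$$
Step 2 also bounds the left side by $\|E_{IJ}\|_{\rm F}\le C\sqrt{\zeta N_0}\log d$. Splitting at $N_0=\zeta^{-1/2}$, we see that it is always at most $C\zeta^{1/4}\log^2d$.

*Step 4: the spectral norm.* We use a standard discrepancy argument (cf. [26]). A nonnegative unit vector $a$, with decreasing rearrangement $a_{(k)}$, satisfies $a=\int_0^\infty\mathbf 1_{\{a>z\}}dz$ and
$$
\int_0^\infty|\{a>z\}|^{1/2}dz=\sum_ka_{(k)}(\sqrt k-\sqrt{k-1})\le\sqrt{1+\log d}.
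$$
Splitting both test vectors into positive and negative parts gives $\|E\|_2\le C\zeta^{1/4}\log^3d$. This proves (24). ∎

### D. Proof of Theorem 7

*Proof:* Let $\mathcal H_a$ be a copy of $\mathcal H$ with $\lambda=\lambda_a$. In (13), $\Phi^\top\Phi/n\to I$, and the vectors $v_a$ and the columns of $V'$ are independent of $X$. Apply words in $W$ and $K$ to the $v_a$ and to the columns of $Y$. By concentration of quadratic forms and Lemma 12, the inner products of the resulting vectors converge in probability to those of their counterparts in $\mathcal H_1\oplus\dots\oplus\mathcal H_r$. By Lemma 10(ii) and polynomial approximation, the words may also contain $(z-W)^{-1}$, locally uniformly in $z>\|\mathsf w\|$.

For the initialization we follow [10]. The eigenvalues of $S$ above $\|W\|_2$ are the at most $r$ roots of $\det(I-Y^\top(z-W)^{-1}Y)$. The matrix $Y^\top(z-W)^{-1}Y$ converges to a diagonal matrix whose $a$-th entry is $F_0(z)$ at strength $\lambda_a$. By Proposition 13, each entry crosses $1$ at its own $z_0$. These crossings are simple, and they are distinct because $F_0$ increases strictly with $\lambda$. So, up to sign, column $a$ of $B_0$ is $(\hat z_a-W)^{-1}Y\hat c_a$, where $\hat z_a\to z_0$ and $\hat c_a$ converges to a multiple of the $a$-th coordinate vector. Its counterpart is $b_0\in\mathcal H_a$.

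Define $\tilde B_t$ by (5), with $K+YY^\top$ in place of $M$ and $\tilde B_0=B_0$. By induction, column $a$ of $\tilde B_t$ has the counterpart $b_t\in\mathcal H_a$ of (20). Indeed, $\tilde B_t^\top\tilde B_t$ then converges to a diagonal matrix, which is invertible by Proposition 14, so the columns decouple at the next step.

The columns of $\tilde B_t$ are linear combinations, with convergent coefficients, of the columns of $K^jY$ and $K^j(\hat z_a-W)^{-1}Y$ for $j\le t$. Condition on $X$ and $\Phi$ in a high-probability event. For fixed $z$ near $z_0$, the entries of $K^jY$ and $K^j(z-W)^{-1}Y$ are then sub-Gaussian with variance proxy $O(1/d)$. A union bound over the entries and a $d^{-1}$-net of $z$ gives $\|\tilde B_t\|_\infty\le d^{-1/3}$ with high probability. Also $\|\tilde B_t\|_{\rm F}\le C$.

Suppose that $\|B_t-\tilde B_t\|_{\rm F}\le d^{-\rho_t}$ with high probability, for some $\rho_t>0$. This holds at $t=0$. Then $B_t\in\mathcal B(\rho_t,C)$. By (24), the step (2) differs from the linearized step at $B_t$ by $O(d^{-\rho'})$. By (15) and the invertibility above, the linearized step is Lipschitz near $\tilde B_t$, with a constant independent of $d$. So the same kind of bound holds at $t+1$.

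Therefore $\|P_tv_a\|^2\to|\langle v,b_t\rangle|^2/\|b_t\|^2$ in probability. Proposition 14 completes the proof. ∎

### E. Proof of Theorem 8

*Proof:* Differentiating in $\alpha$ gives
$$
\frac12\frac{d}{d\alpha}\log A_j=\frac{\varphi(Q^2)}{\varphi(Q)}-\frac{\varphi(\psi^jQ^3)}{\varphi(\psi^jQ^2)}.
$$
Both $Q$ and $\psi^jQ$ are strictly increasing functions of $\psi$. Apply Chebyshev's association inequality under the law of $\psi$ reweighted by $Q$. The derivative is negative unless $\psi$ is constant, that is, unless $\psi=1$. In that case every $A_j$ equals $1$. By (8), $\omega$ is thus defined on $[\alpha_0,\infty)$. It is strictly increasing if $\psi\ne1$ and constant otherwise.

The left side of (11) exceeds $1$ at $\alpha_0$ and tends to $0$ at infinity, so a root $\alpha_1>\alpha_0$ exists. Proposition 13 applies to every such root. It determines $z_1$ as the unique root of $F_1=1$, then $c=1/(\lambda g_1(z_1))$, and then $\alpha_1=z_1/(c-1)$. This proves uniqueness and (i).

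For (ii), if $\varepsilon=0$ then $\mathsf k=\mathsf w-\psi$, and Proposition 13 gives (12). Now suppose that $\varepsilon>0$ and the correlations tend to zero. For $j\ge3$, bounding row sums gives
$$
\|\Psi^{\circ j}-I\|_2\le\|\Psi\|_2^2\max_{i\ne k}|\Psi_{ik}|\to0.
$$
Hence $\mathsf n$ is semicircular with variance $\gamma\delta$ and is free from $\{\mathsf w,\psi\}$. Apply Lemma 10(iv) with the strictly convex function $J(x)=x+\gamma\delta g_1(x)$. It gives $g\circ J=g_1$ and $F\circ J=F_1$ on $(x_c,\infty)$. By Proposition 13, $J'(z_1)=1-\delta/\delta_c$. There are three cases.

- If $\delta<\delta_c$, then $z_*=J(z_1)$ and $F'(z_*)=F_1'(z_1)/J'(z_1)$.
- If $\delta=\delta_c$, then $x_c=z_1$, so $F(z_+)=1$ and $|F'(z_+)|=\infty$.
- If $\delta>\delta_c$, then $x_c>z_1$, so $F(z_+)<1$.

In each case (10) reduces to (12).

For (iii), (7) shows that $\|\mathsf n\|\to0$ as $\varepsilon\to0$. So $F$ and $g$ converge to $F_1$ and $g_1$ near $z_1$, together with their derivatives. Thus $\Omega_\infty\to\omega(\alpha_1)$, which exceeds $\Omega_0$ when $\psi\ne1$.

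For the last claim, the limiting form of (16) gives $\varphi(\mathsf nG)=\gamma\sum_j\beta_j^2\varphi(\psi_jG)^2$. This holds for large $z$ by power series, and for all $z>z_+$ by analytic continuation. Hence
$$
\gamma\delta\mu_0^2\,g^2\le\varphi(\mathsf nG)\le2\sqrt{\gamma\delta\mu}\,g.
$$
It follows that $F(z_+)\le2(\lambda+\gamma\mu)\sqrt\mu/(\mu_0^2\sqrt{\gamma\delta})$. Under the stated condition this is less than $1$, so $\Omega_\infty=0$. ∎

### F. Proof of Corollary 9

*Proof:* Here $\mu=\ell=A_j=1$ and $\alpha_0=1+\lambda$, so visibility means $\lambda>\sqrt\gamma$. Since $z_0-1=\lambda+\gamma+\gamma/\lambda\ge2\sqrt\gamma$, condition (9) reduces to $\eta\le1/3$. Substitute $\chi=\gamma/(\lambda^2-\gamma)$ and $\delta_c=(\lambda+\gamma)^2(1-\gamma/\lambda^2)/\gamma$ into (8) and (12). ∎
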